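# How many experiments does it take to learn a causal Bayes net?

Claude

*Autonomous unpublished manuscript*

## Abstract

A faithful causal Bayesian network on $n$ variables can be identified with $O(\log n)$ interventions. An intervention, however, is carried out through *experiments*, each of which fixes the values of the intervened variables. Bello and Honorio proposed counting experiments, and learned the transitive reduction with $nr$ of them for variables with $r$ values. We show how far this number can be reduced.

A design fixed in advance needs exactly $(r-1)(n-1)$ experiments. For every fixed $r\ge 3$, adaptive learners need $\Theta(n)$, even if they clamp arbitrarily many variables and see exact distributions. Binary variables behave differently, for a Ramsey-theoretic reason: learning needs $\Omega(n/\log n)$ experiments, and $O(n\log\log n/\log n)$ suffice. We also give tight bounds for single-vertex learners and for verifying a proposed graph.

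## 1 Introduction

**Motivation.** The cost of causal discovery is usually measured by the number of sets on which one intervenes. A laboratory, though, pays for each treatment combination it prepares, and randomizing $n/2$ binary variables involves $2^{n/2}$ combinations. Bello and Honorio [3] raised this objection and based their path queries on single-vertex interventions. Their argument leaves open whether a few well-chosen combinations could replace the full randomization and keep the exponential advantage of large interventions. We prove that they cannot.

**Related work.** Under faithfulness, $\log n+1$ interventions suffice [7], and a randomized learner needs only $O(\log\log n)$ [14]. With single-vertex interventions, $n-1$ suffice [8]. Kocaoglu et al. [15] recover the transitive reduction from $O(\log n)$ interventions. Choo et al. [6] show that verifying a proposed graph amounts to separating its covered edges. These edges form a forest, so one intervention is enough. The only lower bounds we know for unrestricted experiments on faithful networks are inherited from this literature, and they are at most logarithmic.

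Bello and Honorio [3] use $nr$ experiments for the transitive reduction. They report $O(n^22^t)$ for the full graph, where $t$ is the maximum in-degree. Lower bounds on experiments are known for other tasks: learning all interventional distributions on a known graph [1], identifying deterministic Boolean networks [2], and identifying counterfactuals [9]. The last of these also counts the possible outcomes of an experiment, as we do. Our hard instances rely on context-specific independence [4].

**Remark 1.** We follow the terminology of [3]. The "experiments" of [7, 8] are what we call interventions.

**Contributions.** Table 1 lists our results. The $nr$ experiments of [3] are fixed in advance, and among such designs they are optimal within a factor $\frac{r}{r-1}\cdot\frac{n}{n-1}$. For fixed $r\geq3$, adaptivity and multiple-vertex interventions together save only a constant factor. For $r=2$ they save a factor of $\log n$, up to $\log\log n$.

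The lower bounds for learning hold even for the transitive reduction, while the upper bounds recover the full graph. The upper bounds use exact distributions. They limit how much the lower bounds can be raised, and we make no claim about their time or sample complexity.

*Table 1: Worst-case number of experiments when the observational distribution is given.*

| Setting | $r=2$ | $r\ge3$ | Theorem |
|---|---|---|---|
| Fixed design | exactly $n-1$ | exactly $(r-1)(n-1)$ | 1 |
| Adaptive, lower bound | $\Omega(n/\log n)$ | $\lfloor n/2\rfloor$ | 2 |
| Adaptive, upper bound | $O(n\log\log n/\log n)$ | $O(n\log\min\{r,n\})$ | 3 |
| Adaptive, single-vertex | $\Theta(n)$ | $\Theta(n\log\min\{r,n\})$ | 3, 4 |
| Verification | $\Theta(n/\log n)$ | $\Theta(n)$ | 5 |

## 2 Preliminaries

Let $n,r\ge2$, $V=\{1,\dots,n\}$ and $\Sigma=\{0,\dots,r-1\}$. We write $\log$ for the base-2 logarithm. A causal Bayesian network (CBN) consists of a DAG $G$ on $V$, with parent sets $\pi(j)$, and a distribution $P(z)=\prod_jP(z_j\mid z_{\pi(j)})$ on $\Sigma^V$. The factors are its conditional probability tables (CPTs).

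**Definition 1 (Experiment).** An experiment is a pair $e=(S,x)$ with $\varnothing\ne S\subseteq V$ and $x\in\Sigma^S$. Its *outcome* is the whole distribution
$$P_e(y)=\prod_{j\notin S}P(z_j\mid z_{\pi(j)}),\qquad y\in\Sigma^{V\setminus S},\quad z=(x,y).$$

Samples can be simulated from outcomes, so our lower bounds hold for every sample size.

**Definition 2 (Learner, fixed design).** A *learner* receives $P$, chooses experiments adaptively and possibly at random, and outputs $G$ with probability at least $2/3$. Its cost is the largest number of experiments it makes. A *fixed design* is a set of experiments, depending only on $n$ and $r$, whose outcomes together with $P$ determine $G$.

As in [3, Theorem 1], the minimum causal effect $\gamma$ is the smallest nonzero value of
$$\|P(X_j\mid do(X_i=a))-P(X_j\mid do(X_i=a'))\|_\infty$$
over edges $i\to j$ and values $a,a'$.

### 2.1 Assumptions

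**Assumption 1 (Positivity).** All variables are observed, and $P$ is strictly positive.

**Assumption 2 (Faithfulness).** For every $S\subseteq V$, delete the edges into $S$ and draw $X_S$ uniformly. The resulting distribution has only the conditional independences implied by d-separation in the resulting graph.

We call such CBNs *regular*. Learners and designs must work on every regular CBN, although our algorithms use Assumption 2 only for $S=\varnothing$. The logarithmic bounds of [7] apply to regular CBNs. Assumption 2 allows a dependence to vanish at particular values of other variables, as in the example of [3, Appendix D.2].

## 3 Algorithms and Experiment Complexity

All proofs are in Appendix A.

### 3.1 Locked Networks

We hide the direction of an edge behind one assignment to the earlier variables. A *contrast* is a function on $\Sigma$ that equals $1$ at one value, $-1$ at another, and $0$ elsewhere.

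**Definition 3 (Locked network).** Partition $V$ into an ordered list of blocks, each a singleton or a pair. Let $W_B$ be the union of the blocks before $B$.

For $j\in B$ and $c\in\Sigma^{W_B}$, let $\alpha_j(\cdot\mid c)$ be a distribution on $\Sigma$. For a singleton $B=\{j\}$, put $q_B=\alpha_j$. Each pair $B=\{u,v\}$ has a *key* $\kappa_B\in\Sigma^{W_B}$, contrasts $\phi_u,\phi_v$, and a real number $\varepsilon_B$, and we put
$$q_B(a,b\mid c)=\alpha_u(a\mid c)\,\alpha_v(b\mid c)+\varepsilon_B\,\mathbb 1[c=\kappa_B]\,\phi_u(a)\phi_v(b).$$
The parameters $(\alpha,\varepsilon)$ are *admissible* if every $q_B$ is positive. Set $P=\prod_Bq_B$.

If there are $k$ pairs, a vector $\theta\in\{0,1\}^k$ orders each pair and hence all of $V$. Let $G_\theta$ be the complete DAG with this order.

The CBNs $(G_\theta,P)$ share their observational distribution and have distinct transitive reductions. We say that $(S,x)$ *opens* the pair $B$ if $S\cap B$ is a single vertex $u$, $\phi_u(x_u)\neq0$, and $x$ agrees with $\kappa_B$ on $S\cap W_B$.

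**Proposition 1.** *The outcome of an experiment depends on $\theta$ only through the pairs that it opens.*

**Proposition 2.** *Fix the blocks, keys and contrasts. For a dense set of admissible parameters, all the CBNs $(G_\theta,P)$ are regular.*

### 3.2 Lower Bounds

A fixed design must be able to open every possible pair. This determines its size.

**Theorem 1.** *The smallest fixed design has exactly $(r-1)(n-1)$ experiments.*

A learner can read the keys from $P$. Its difficulty is that opening one pair clamps a variable on which all later keys depend.

**Theorem 2.** *Every learner has cost at least*
$$\lfloor n/2\rfloor\quad\text{if } r\ge3,\qquad\qquad \frac{\lfloor (n-\lceil\log n\rceil)/2\rfloor}{2\log n+3}\quad\text{if } r=2.$$
*This holds even if it only has to find the transitive reduction of regular CBNs with $\gamma\ge(nr)^{-13}$.*

On these instances, the algorithm of [3] succeeds with $nr$ experiments and polynomially many samples.

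For $r\ge3$, the keys can demand a value on which the contrasts vanish, so an experiment opens at most one pair. A binary contrast never vanishes. In that case we use random keys, as in Erdős's lower bound for Ramsey numbers [10].

### 3.3 Adaptive Algorithms

By faithfulness, $P$ determines the Markov equivalence class of $G$. Call a vertex *resolved* once its parents are known. For a set $R$ of resolved vertices, consider the DAGs in the class that have the correct parents on $R$. Let $\mathcal E_R$ be their common skeleton, with an edge directed when they all orient it alike. The *components* of $\mathcal E_R$ are the connected components of its undirected edges. Resolved vertices are singleton components.

We use two known facts.

* **(F1)** [13, Theorem 10 and Propositions 15, 16]. The components are chordal, and can be ordered so that every directed edge goes to a strictly later component. They are oriented independently of one another, so resolving a vertex changes only its own component.
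* **(F2)** [12]. A chordal graph on $m$ vertices has a clique whose removal leaves connected components of size at most $m/2$.

Fix an order as in (F1), and let $W_B$ be the union of the components before $B$.

**Definition 4 (Probe).** A probe at a vertex $u$ of a component $B$ is a pair $(a,c)\in\Sigma\times\Sigma^{W_B}$. Its *answer* is the function
$$f(y)=P\big(X_u=a\mid X_{\pi(u)}=(c,y)_{\pi(u)}\big),\qquad y\in\Sigma^{B\setminus\{u\}}.$$

**Proposition 3.** *Let $u,v$ be adjacent vertices of a component $B$, and let $K\subseteq B\setminus\{u,v\}$. From $P$ one can compute a probe at $u$ whose answer depends on a variable outside $K$ whenever $K\cup\{v\}\subseteq\pi(u)$. Consequently, a vertex with $d$ undirected edges can be resolved with at most $d$ probes.*

**Proposition 4.** *Any probe is answered by one single-vertex experiment. If $r=2$, then given probes in $m$ distinct components, one experiment answers at least $\log(m+1)$ of them.*

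The second claim uses the greedy argument behind the upper bound for Ramsey numbers [11]. Our algorithms choose pivots as in randomized quicksort. Both begin by giving each vertex $u$ an independent uniform label $\tau_u\in[0,1]$.

**Algorithm 1 (any $r$).** Resolve the vertices in increasing order of label. If $u$ has fewer than $r-1$ undirected edges, use Proposition 3. Otherwise run $do(X_u=a)$ for $a=1,\dots,r-1$.

**Algorithm 2 ($r=2$).** Outside step 3, each vertex is resolved by one single-vertex experiment.

1. Resolve every $u$ with $\tau_u\le1/\log n$.
2. While some component has more than $n^{1/4}$ vertices, resolve the clique that (F2) provides for it.
3. While there are at least $\sqrt n$ non-singleton components, let the vertex of smallest label in each propose its next probe from Proposition 3, and run the experiment of Proposition 4.
4. Resolve all vertices that remain in non-singleton components.

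**Theorem 3.** *Both algorithms always recover $G$. In expectation, Algorithm 1 makes at most $2n(1+\ln\min\{r,n\})$ experiments, and Algorithm 2 makes $O(n\log\log n/\log n)$.*

By Markov's inequality, stopping at three times these bounds gives learners in the sense of Definition 2.

## 4 Extensions

**Single-vertex experiments.** A path query clamps one variable. Among learners with this restriction, Algorithm 1 is optimal in both $n$ and $r$.

**Theorem 4.** *Every learner that uses only single-vertex experiments has cost $\Omega(n\log\min\{r,n\})$.*

**Verifying a proposed graph.** A *verifier* is like a learner, but it also receives a DAG $H$ and only has to decide whether $H=G$.

**Theorem 5.** *The least cost of a verifier is $\Theta(n/\log n)$ for $r=2$. For every $r\ge3$, it lies between $\lfloor n/2\rfloor/3$ and $n-1$.*

## 5 Future Work

Two gaps remain for unrestricted adaptive learning: a factor $\log\log n$ for binary variables, and a factor $\log\min\{r,n\}$ for growing domains. By Theorem 5, a lower bound that also applies to verification cannot close either gap. Our hard networks are dense and have inverse-polynomial $\gamma$, so we do not settle the cases of bounded in-degree or constant $\gamma$.

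## Appendix A: Detailed Proofs

### A.1 Proof of Proposition 1

Contrasts sum to zero, so the marginals of $q_B$ are $\alpha_u$ and $\alpha_v$. If $u$ precedes $v$, their CPTs are therefore
$$\alpha_u(a\mid c)\qquad\text{and}\qquad\alpha_v(b\mid c)+\varepsilon_B\mathbb 1[c=\kappa_B]\frac{\phi_u(a)\phi_v(b)}{\alpha_u(a\mid c)}.\tag{1}$$

The outcome is a product with one factor per block. The factor of a singleton does not involve $\theta$. A pair contributes $q_B$ if neither vertex is clamped, and $1$ if both are. If only $u$ is clamped, the pair contributes either $\alpha_v$ or the second expression in (1), according to its order. These two agree for all $y$ unless the pair is opened. ∎

### A.2 Proof of Proposition 2

We use Meek's genericity method [16]. Independence of two sets implies independence of their elements, so it is enough to treat two vertices.

Fix $\theta$ and $S$. Let $i$ precede $j$, and suppose they are d-connected given $Z$ after the edges into $S$ are deleted. The independence $X_i\perp X_j\mid X_Z$ says that certain $2\times2$ minors vanish. These minors are rational functions of the admissible parameters, which form an open subset of an affine space. There are finitely many choices of $(\theta,S,i,j,Z)$. It thus suffices to find, for each choice, one admissible point where the independence fails.

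If $j\notin S$, let $w=j$. If $j\in S$, a d-connecting path leaves $j$ along an outgoing edge. It cannot be directed all the way to the earlier vertex $i$, so it has a first collider. This collider, or one of its descendants, lies in $Z$; call that vertex $w$. It is a proper descendant of $j$, so $w\notin S$. In both cases $T=\{i,j,w\}$ is contained in $Z\cup\{i,j\}$, and its last vertex $w$ is not in $S$.

Start with all $\alpha$ uniform and all $\varepsilon$ zero. Let $B$ be the block of $w$.

* If $T\cap B=\{w\}$, take a contrast $\psi$ and set $\alpha_w(a\mid c)=\frac1r\big(1+\frac12\psi(a)\prod_{s\in T\setminus\{w\}}\psi(c_s)\big)$. The joint distribution is proportional to $1+\frac12\prod_{s\in T}\psi(z_s)$.
* Otherwise $B=\{u,w\}\subseteq T$. Take a small $\varepsilon_B>0$. The vertex $u$ is uniform whether or not it lies in $S$. So the joint distribution is proportional to $1+r^2\varepsilon_B\mathbb 1[z_{W_B}=\kappa_B]\phi_u(z_u)\phi_w(z_w)$.

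In each case, for a suitable value of $X_Z$, the conditional distribution of $(X_i,X_j)$ is proportional to $1+\lambda g(z_i)h(z_j)$ with $\lambda\neq0$ and $g,h$ nonconstant. Its minors are $\lambda(g(a)-g(a'))(h(b)-h(b'))$, and they do not all vanish. ∎

### A.3 Proof of Proposition 3

By faithfulness, $X_u$ and $X_v$ are dependent given $X_{W_B\cup K}$. Choose $a$ and $c$ so that $P(X_u=a\mid c,x_K,x_v)$ varies with $x_v$ for some $x_K$.

Suppose $K\cup\{v\}\subseteq\pi(u)$. Then all the conditioning variables are non-descendants of $u$, and the Markov property gives
$$P(X_u=a\mid c,x_K,x_v)=\mathbb E\big[f(X_{B\setminus\{u\}})\mid c,x_K,x_v\big].$$
If $f$ depended only on the variables in $K$, the right side would not vary with $x_v$. This proves the first claim.

To resolve $u$, let $K$ be the set of its parents in $B$ found so far. Let $v$ be a neighbor in $B$ not yet classified as a parent or a child, and run the probe. If the answer depends on a variable outside $K$, that variable is a new parent. Otherwise $v$ is a child. Each probe thus classifies a new neighbor. The edges that leave $B$ are already directed. ∎

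### A.4 Proof of Proposition 4

Consider a probe $(a,c)$ at $u\in B$. Let $(S,x)$ be an experiment with $S\cap B=\{u\}$ that agrees with $c$ on $S\cap W_B$. Under this experiment the event $X_{W_B}=c$ has positive probability.

Both $W_B$ and $W_B\cup B$ are closed under taking parents. So, given this event, $X_{B\setminus\{u\}}$ has distribution
$$\prod_{j\in B\setminus\{u\}}P(z_j\mid z_{\pi(j)}),\qquad z=(c,x_u,y).$$
The known quantity $P(z_B\mid c)$ is the same product taken over all of $B$. Their ratio is $P(x_u\mid z_{\pi(u)})$, which answers the probe if $x_u=a$. Taking $S=\{u\}$ proves the first claim. If $r=2$, either value of $x_u$ answers the probe, since the two probabilities sum to one.

Now let $r=2$ and list the $m$ probes in the order of their components. Remove the first probe from the list and select it. Clamp its vertex $u$ to the majority value of $c_u$ among the remaining probes, and discard those that disagree. Repeat until the list is empty.

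The resulting experiment answers every selected probe. A list of length $\ell$ is replaced by one of length at least $(\ell-1)/2$, so at least $\log(m+1)$ probes are selected. ∎

### A.5 Proof of Theorem 1

*Upper bound.* The outcome of $e=(\{u\},a)$ satisfies
$$P(X_u=a,\,X_{V\setminus\{u\}}=y)\,/\,P_e(y)=P(X_u=a\mid y_{\pi(u)}).\tag{2}$$
So $r-1$ experiments give the CPT of $u$ as a function on $\Sigma^V$. By faithfulness, the other variables on which this function depends are exactly the parents of $u$. Do this for $n-1$ vertices. Dividing $P$ by their CPTs gives the last CPT.

*Lower bound.* Take a fixed design. For $z\in\Sigma^V$ and $u\in V$, let $A_u(z)$ be the set of values $x_u$ over the experiments $(S,x)$ of the design such that $u\in S$ and $x$ agrees with $z$ on $S\setminus\{u\}$.

Suppose that $A_u(z)$ and $A_v(z)$ both have at most $r-2$ elements, for some $u\ne v$. Form a locked network whose only pair is $\{u,v\}$, placed last. Let its key be the restriction of $z$, and let $\phi_u$ and $\phi_v$ vanish on $A_u(z)$ and $A_v(z)$ respectively. No experiment of the design opens this pair. By Propositions 1 and 2, two regular CBNs with different graphs then give identical data, a contradiction.

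Hence, for every $z$,
$$\sum_u|A_u(z)|\ge(r-1)(n-1).$$
Average over uniform $z$. An experiment on $s$ vertices contributes at most $s\,r^{1-s}\le1$ to the expectation of the left side. The bound follows. ∎

### A.6 Proof of Theorem 2

All vertices use the contrast $\phi$ with $\phi(r-1)=1$ and $\phi(r-2)=-1$.

*Keys for $r\ge3$.* Take $k=\lfloor n/2\rfloor$ pairs, followed by a singleton if $n$ is odd. Let every key be all zeros. An experiment that opens a pair clamps one of its vertices to a nonzero value, so it opens no later pair. Each experiment therefore opens at most $w=1$ pair.

*Keys for $r=2$.* Begin with $h=\lceil\log n\rceil$ singletons, which we call the *address*. Follow them by $k=\lfloor(n-h)/2\rfloor$ pairs and at most one more singleton. Give the keys distinct addresses, and choose their other bits independently and uniformly.

Let $s=\lceil2\log n+3\rceil$. Suppose an experiment opens $s$ pairs. It then specifies one vertex and one value in each, and the key of each of these pairs matches the specified values in the earlier ones. There are fewer than $(2n)^s$ choices of vertices and values. Each is matched with probability $2^{-s(s-1)/2}\le(2n)^{-s}$. So we can fix keys for which every experiment opens at most $w=s-1<2\log n+3$ pairs.

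*Counting outcomes.* Take parameters as in Proposition 2, draw $\theta$ uniformly, and fix the learner's random choices. The input $P$ does not depend on $\theta$. By Proposition 1, each experiment has at most $2^w$ possible outcomes. A learner of cost $N$ thus has at most $2^{wN}$ possible outputs, and it succeeds with probability at most $2^{wN-k}$. Success probability $2/3$ forces $wN\ge k$, since both sides are integers.

*Bounding $\gamma$.* It remains to choose parameters with large causal effects. Put $M=nr\ge4$, and regard the address as empty when $r\ge3$.

Define base tables $\alpha^0$ as follows. Address bits are uniform. Any other vertex $j$ takes a default value with probability $1-1/n$, and is uniform otherwise. For $r\ge3$ the default is $0$. For $r=2$ it is $\kappa_B(j)$ if the address is that of $\kappa_B$ and $j\in W_B$, and it is $0$ if there is no such $B$. All entries of $\alpha^0$ are at least $1/M$.

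For $j\in B$, set
$$\alpha_j(a\mid c)=\alpha^0_j(a\mid c)+\phi(a)\sum_{i\in W_B}\eta_{ij}c_i,$$
where the $\eta_{ij}$ are independent and uniform in $[0,M^{-4}]$. Then $\alpha_j\ge(1-M^{-2})\alpha_j^0\ge1/(2M)$.

First let all $\varepsilon_B=0$, so that the CPTs do not depend on $\theta$. For $j\in B$, $i\in W_B$ and $a\ne a'$, put
$$\Delta=P(X_j=r-1\mid do(X_i=a))-P(X_j=r-1\mid do(X_i=a')).$$
With the other coefficients fixed, $\Delta$ is affine in $\eta_{ij}$ with slope $a-a'$. So $|\Delta|\le M^{-7}$ with probability at most $2M^{-3}$. There are at most $M^2$ such differences, so we can fix $\eta$ with every $|\Delta|>M^{-7}$.

Now set every $\varepsilon_B=\varepsilon=M^{-10}$, which is admissible. By (1), at most $n/2$ CPTs change, each by at most $2M\varepsilon$ in total variation per row. Every interventional probability therefore moves by at most $nM\varepsilon\le M^{-8}/2$. Hence every $|\Delta|>M^{-8}$, for all $\theta$.

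For an edge $u\to v$ inside a pair $B$, (1) gives
$$P(X_v=b\mid do(X_u=a))=P(X_v=b)+\varepsilon\,P(X_{W_B}=\kappa_B)\frac{\phi(a)\phi(b)}{\alpha_u(a\mid\kappa_B)}.$$
If $\phi(a)=\phi(a')=0$, the values $a$ and $a'$ give the same distribution for all parameters. Any other two values give distributions at distance at least $\varepsilon P(X_{W_B}=\kappa_B)$. Each pair satisfies $q\ge(1-M^{-2})\alpha_u\alpha_v$, so
$$P(X_{W_B}=\kappa_B)\ge\frac1{2n}\Big(1-\frac1n\Big)^n(1-M^{-2})^{2n}\ge\frac1{16n}.$$

Thus every distance in the definition of $\gamma$ either vanishes for all parameters or exceeds $M^{-13}$ at this point. By Proposition 2, a small perturbation makes all the networks regular and keeps $\gamma\ge M^{-13}$. ∎

### A.7 Proof of Theorem 3

Correctness follows from (2) and Propositions 3 and 4. We bound the number of experiments.

For a vertex $v$, let $p_1,p_2,\dots$ be the parents of $v$ whose edges to $v$ are undirected in $\mathcal E_\varnothing$, in reverse topological order. They are pairwise adjacent, because the edges of a v-structure are directed. Define the *span* of the edge $p_\ell\to v$ as $\{v,p_1,\dots,p_\ell\}$. For $i<\ell$, the graph $G$ contains $p_\ell\to p_i\to v$. So by (F1), if the edge is undirected in $\mathcal E_R$, its whole span lies in one component.

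Let $D_u$ count the undirected edges of $\mathcal E_\varnothing$ at $u$ in whose span $u$ has the smallest label. Whenever $u$ has the smallest label in its component, it has at most $D_u$ undirected edges. For each $\ell$ there are at most $n$ edges with a span of size $\ell+1$, so
$$\sum_u\mathbb E[D_u\mid\tau_u=\tau]\le2n\sum_{\ell=1}^{n-1}(1-\tau)^\ell\le2n\min\{n,1/\tau\}.\tag{3}$$

*Algorithm 1.* When $u$ is processed, it has the smallest label in its component, so it costs at most $\min\{r-1,D_u\}$ experiments. By (3), the expected total is at most
$$2n\int_0^1\min\{r,n,1/\tau\}\,d\tau=2n(1+\ln\min\{r,n\}).$$

*Algorithm 2.* Step 1 costs $n/\log n$ experiments in expectation.

After step 1, a clique of size $s\geq2$ in a component contains an edge whose span has at least $s$ vertices. No vertex of this span has a label below $1/\log n$. The probability that some span of size at least $3\log^2n$ has this property is at most $n^2e^{-3\log n}\le1/n$.

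In step 2, each vertex lies in at most $\log n$ of the components that are split, since sizes halve. Each such component has more than $n^{1/4}$ vertices, so there are at most $n^{3/4}\log n$ splits. The step never costs more than $n$, so its expected cost is $O(n^{3/4}\log^3n)$.

In step 3, at most $D_u$ probes are answered at $u$, and only if $\tau_u>1/\log n$. By (3), the expected number of answered probes is at most $2n\ln\log n$. Each experiment answers at least $\frac12\log n$ of them. The expected cost is thus at most $4n\ln\log n/\log n$.

Step 4 costs at most $\sqrt n\cdot n^{1/4}$. ∎

### A.8 Proof of Theorem 4

Let $b\le n$ be the largest integer with $b(b-1)\le r$. Then $b\ge2$ and $\log b=\Omega(\log\min\{r,n\})$. Form $\lfloor n/b\rfloor$ disjoint groups of $b$ vertices, and leave the other vertices isolated.

Let $T$ range over the subsets of size two or three that lie within a group. A vertex $u$ of a group lies in $\binom b2$ of them. We can therefore choose contrasts $\phi_{u,T}$ whose supports are disjoint for different $T$. For $|\varepsilon_T|<1$, put
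$$\Phi_T(z)=\prod_{u\in T}\phi_{u,T}(z_u),\qquad P(z)=r^{-n}\prod_T\big(1+\varepsilon_T\Phi_T(z)\big).$$

Order each group arbitrarily and place the complete DAG on it. Give $u$ the table
$$\frac1r\prod_{T:\ u\text{ is last in }T}(1+\varepsilon_T\Phi_T)=\frac1r\Big(1+\sum_{T:\ u\text{ is last in }T}\varepsilon_T\Phi_T\Big).$$
The equality holds because the supports are disjoint. Each table sums to one over $z_u$, and their product is $P$. So these are the CPTs of $P$ for the chosen DAG.

For generic $\varepsilon$, all these CBNs are regular. Indeed, d-connected vertices $i,j$ lie in one group. Take $T=\{i,j,w\}$ as in A.2, and let only $\varepsilon_T$ be nonzero. The intervened distribution is then proportional to $1+\varepsilon_T\Phi_T$, and the argument of A.2 applies.

By (2), the outcome of $do(X_u=a)$ depends on the orders only through one bit: whether $u$ is last in the set $T$, if any, with $\phi_{u,T}(a)\ne0$. As in A.6, a learner of cost $N$ must satisfy
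$$2^N\ge\tfrac23(b!)^{\lfloor n/b\rfloor}.$$
Hence $N=\Omega(n\log b)$. ∎

### A.9 Proof of Theorem 5

*Lower bounds.* Use the networks of A.6 and propose $H=G_0$. Run the verifier with the same random choices on $G_0$ and on the graph with one pair $B$ reversed. The two runs coincide unless the run on $G_0$ opens $B$. Their acceptance probabilities differ by at least $1/3$, so that run opens $B$ with probability at least $1/3$. Summing over the pairs gives $wN\ge k/3$.

*Upper bounds.* Reject if $H$ is not Markov equivalent to $G$. An edge $u\to v$ of $H$ is *covered* if $\pi_H(v)=\pi_H(u)\cup\{u\}$. At most one covered edge enters each vertex, so there are at most $n-1$ of them.

We claim that if $H\ne G$, then some covered edge $u\to v$ satisfies
$$\pi_H(u)\cup\{v\}\subseteq\pi_G(u).\tag{4}$$
The argument is Chickering's [5]. In a topological order of $H$, let $v$ be the first head of an edge that is reversed in $G$. Let $u$ be the last vertex for which $u\to v$ is reversed. No edge into $u$ is reversed, which gives (4). We check that the edge is covered.

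* Let $p\in\pi_H(u)$. Then $p\to u\leftarrow v$ in $G$. This is not a v-structure of $H$, so $p$ is adjacent to $v$. By acyclicity, $p\in\pi_H(v)$.
* Let $p\in\pi_H(v)\setminus\{u\}$. Since $p\to v\leftarrow u$ is not a v-structure of $G$, $p$ is adjacent to $u$. If $u\to p$ in $H$, then neither $u\to p$ nor $p\to v$ is reversed, and $G$ has a cycle. So $p\in\pi_H(u)$.

For $r\ge3$, let $R=\varnothing$. For $r=2$, obtain $R$ from steps 1 and 2 of Algorithm 2, and reject if $H$ has a wrong parent set on $R$. Now $H$ and $G$ agree on all directed edges of $\mathcal E_R$.

For each covered edge $u\to v$ of $H$ inside a component $B$, take the probe of Proposition 3 with $K=\pi_H(u)\cap B$. Accept exactly when every answer depends only on its set $K$. This accepts if $H=G$. Otherwise it rejects, by (4) and Proposition 3. For $r\ge3$, the cost is at most $n-1$.

For $r=2$, use Proposition 4 while at least $\sqrt n$ components have unanswered probes. This takes at most $2n/\log n$ experiments. At most $n^{3/4}$ probes remain, and we answer them one at a time. Including steps 1 and 2, the expected cost is $O(n/\log n)$. Markov's inequality turns this into a verifier of cost $O(n/\log n)$. ∎
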